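# HIDDEN, BUT NOT MEMORYLESS: GENERIC DISTURBANCES LET TWO REGIMES IDENTIFY COUNTERFACTUAL PAIRS IN INVERTIBLE CAUSAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A monitored system is often seen in just two regimes, before and after a fault. With hidden confounding, unrestricted mechanisms and independent observations, two regimes cannot orient an edge. We show that serial dependence in the hidden disturbances removes this obstacle. We consider smooth systems that are invertible in their disturbances and depend on the past through a finite-dimensional state recoverable from the measurements. The fault may change every mechanism, provided that the law of the disturbance process stays the same. For almost every law with exponentially fading memory, in the sense of prevalence, the two separate regime laws determine the *joint* law of the trajectories that the same disturbances would produce with and without the fault. This holds simultaneously for all such systems and faults, and rival explanations may use any disturbance law. For acyclic models that are monotone in their noise, we deduce exactly which causal orderings fit the data. In particular, a memoryless pair driven by such disturbances is oriented if and only if the fault changes its copula. We also give versions for Markov and Gaussian disturbances under bounds on the state dimension.

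## 1 INTRODUCTION

What can a single fault teach us about cause and effect? Anonymous (2027) pose this question for one in-control (IC) and one out-of-control (OOC) regime. Their Kernel Residual Displacement (KRD) score orients a pair of variables, outside some degenerate cases, when the noises are additive and independent and one of them undergoes a mean shift. They name non-additive models and larger graphs as directions for future work.

An industrial plant departs from that model in several ways at once. Its variables share unmeasured causes, noise enters nonlinearly, controllers carry internal state, and a fault can alter many mechanisms. Allowing all of this appears to leave nothing identifiable. For any ordering of the variables, the Knothe–Rosenblatt map carries the IC distribution to the OOC distribution, and so explains the fault in that ordering.

That argument treats observations as independent. Process data are usually autocorrelated (Alwan & Roberts, 1988), in part because hidden influences such as feed quality persist. A rival explanation must then reproduce the distribution of the next observation after almost every past. We show that a finite-dimensional rival has too little freedom to do this, unless it pairs IC and OOC trajectories exactly as the true system does.

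We make three contributions. First, for generic disturbances with fading memory and invertible systems, we determine the full information content of one contrast: two models fit the same data exactly when they have the same law of counterfactual pairs (Theorem 1). Only the disturbance law needs to be generic. The system and the fault need not be. Second, for monotone acyclic models we characterize the orderings that fit the data. The causal order is identified exactly when the fault changes a local signal-to-noise ratio on each edge of the transitive reduction (Theorem 3). Third, we give a version for Markov disturbances and, for memoryless acyclic systems, a finite-sample guarantee and explicit Gaussian conditions.

## 2 RELATED WORKS

**Single-context methods** orient edges by combining independent noise with a functional restriction, such as linearity with non-Gaussian errors (Shimizu et al., 2006) or additivity (Hoyer et al., 2008). Serial dependence is known to separate mutually uncorrelated or independent sources (Tong et al., 1991; Hyvärinen & Morioka, 2017). Our disturbances are mutually dependent.

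**Cross-context methods** usually rely on mechanisms that stay fixed (Peters et al., 2016; Perry et al., 2022). Montagna (2025) and Montagna & Locatello (2026) identify general invertible acyclic models from two auxiliary environments, assuming independent noises that all change. BACKSHIFT permits confounding, but needs linearity and three environments (Rothenhäusler et al., 2015). A binary instrument can identify non-additive effects when the ordering is known (Torgovitsky, 2015). Results for time series use an observed instrument (Thams et al., 2022), an auxiliary variable (Yamada et al., 2026), or causal sufficiency within regimes (Hulsman et al., 2026).

**Counterfactual pairs** are taken as data by Brehmer et al. (2022). They are generally unidentified when the noise is multivariate (Nasr-Esfahany & Kiciman, 2023). The closest positive results match several conditional distributions across domains, using an *observed* covariate that says which ones correspond (Nasr-Esfahany et al., 2023; Shrestha & Fu, 2024). Here the past plays the part of that covariate, but its correspondence across regimes is unknown, and the transport map may itself depend on it. Bansal et al. (2018) use temporal structure empirically for unpaired video translation. The reduction of identifiability to symmetries follows Ahuja et al. (2022) and Xi & Bloem-Reddy (2023). We take prevalence from Hunt et al. (1992) and the polynomial perturbation technique from Sauer et al. (1991).

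## 3 PROBLEM FORMULATION

Let $e=0$ denote IC and $e=1$ denote OOC. A *model* consists of a disturbance process $(\eta_t)_{t\in\mathbb Z}$ in $\mathbb R^d$, states $S^e_t\in\mathbb R^{n_e}$, and measurements

$$X^e_t=F^e(S^e_t,\eta_t)\in\mathbb R^d, \tag{1}$$

subject to the following assumption. Its *dimension* is $n=n_0+n_1<\infty$. It is *memoryless* if $n=0$.

**Assumption 1 (Invertible system).** *Each $F^e$ is $C^2$, and each $F^e(s,\cdot)$ is a diffeomorphism of $\mathbb R^d$. The state $S^e_t$ is a measurable function of $(\eta_u)_{u<t}$. For all $e$ and $t$, the sequences $(X^e_u)_{u\le t}$ and $(\eta_u)_{u\le t}$ generate the same $\sigma$-field up to null sets.*

The last condition is automatic for memoryless models. It holds for autoregressions whose solution is a function of current and past disturbances. It also allows internal states that can be reconstructed from past measurements. No relation between $F^0$ and $F^1$ is imposed. A shift or rescaling of a noise coordinate is absorbed into $F^1$.

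We observe the law of the process $X^0$ and, separately, that of $X^1$. Two models are *equivalent* if both laws agree. The unobserved joint law of $(X^0,X^1)$ is the *twin law*. It describes how a given run would have looked in the other regime.

The next assumption concerns only the true model. Write $Z_t=(\eta_{t-1},\eta_{t-2},\dots)$, and put

$$\mathcal H_C=\{(z_1,z_2,\dots):|z_i|\le Ci\text{ for all }i\},\qquad \mathcal H=\bigcup_{C\in\mathbb N}\mathcal H_C.$$

**Assumption 2 (Disturbance).** *The process $\eta$ is stationary with finite mean. Given $Z_t=z\in\mathcal H$, the law $K(z)$ of $\eta_t$ has density proportional to $\exp\ell(\cdot,z)$, where $\ell(\cdot,z)$ is real-valued and continuous.*

By the Borel–Cantelli lemma, $Z_t\in\mathcal H$ almost surely. The coordinates of $\eta$ may be dependent at all lags, which represents hidden confounding.

A model is *structural*, with directed acyclic graph $\mathcal G$, if equation 1 is the solution of

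$$X^e_{t,j}=f^e_j\big(S^e_t,\,X^e_{t,\mathrm{pa}(j)},\,\eta_{t,j}\big),\qquad j=1,\dots,d. \tag{2}$$

Here $f^e_j$ is $C^2$ and maps its last argument onto $\mathbb R$ with positive derivative. The graph records instantaneous effects, so time order does not orient it. Our objectives are the twin law of a general model and the causal order of a structural one.

## 4 METHOD

### 4.1 RESIDUAL PROCESSES ACROSS IC AND OOC

A rival model proposes its own pairing of IC and OOC trajectories. We examine that pairing through the residuals of the true model. A *$D$-parameter family* is a $C^2$ map $(s,a)\mapsto r_s(a)$ on $\mathbb R^D\times\mathbb R^d$ in which each $r_s$ is a diffeomorphism of $\mathbb R^d$. We write $r_\#$ for pushforward.

**Lemma 1 (Residuals under an equivalent model).** *Let the true model have dimension $n$ and satisfy Assumption 2. Consider an equivalent model of dimension $\tilde n$. Let $\eta^0,\eta^1$ be the disturbances that the true model reconstructs from the rival's two trajectories, with histories $Z^0_t,Z^1_t$. Each $\eta^e$ has the law of $\eta$. There are an $(n+\tilde n)$-parameter family and random parameters $\mathbf S_t$ such that, almost surely,*

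$$\eta^1_t=r_{\mathbf S_t}(\eta^0_t),\qquad (r_{\mathbf S_t})_\#K(Z^0_t)=K(Z^1_t). \tag{3}$$

*If $\eta^0=\eta^1$ almost surely, the two models have the same twin law.*

**Definition 1 (Rigidity).** The disturbance is *$D$-rigid* if the following holds for every $D$-parameter family. For all $z$ outside a null set of the law of $Z_t$, and for all $s\in\mathbb R^D$ and $z'\in\mathcal H$,

$$(r_s)_\#K(z)=K(z')\quad\Longrightarrow\quad r_s=\mathrm{id}.$$

By Lemma 1, $(n+\tilde n)$-rigidity identifies the twin law among rivals of dimension at most $\tilde n$.

**Remark 1 (Why memory is needed).** Suppose that the model is memoryless and the disturbances are independent over time. Any $C^2$ diffeomorphism $\vartheta$ carrying the law of $X^0_t$ to that of $X^1_t$ then gives an equivalent model, with $\tilde\eta=X^0$, $\tilde F^0=\mathrm{id}$ and $\tilde F^1=\vartheta$. Knothe–Rosenblatt maps, whenever they are this smooth, give structural rivals in every ordering.

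### 4.2 IDENTIFICATION OF THE TWIN LAW

A conditional log-density $\ell_0(a,z)$ has *fading memory* if there is $\lambda\in(0,1)$ such that, on each set $\{|a|\le C\}\times\mathcal H_C$, it is Lipschitz for the distance

$$|a-a'|+\varrho(z,z'),\qquad \varrho(z,z')=\sum_{i\ge1}\lambda^i|z_i-z_i'|.$$

Examples include independent Gaussian vectors, stable invertible Gaussian VARMA processes, and finite-state hidden Markov models with positive transitions and Gaussian emissions.

A property is *prevalent* if it holds almost surely after a fixed random perturbation of any starting point. We use the following perturbation. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\frac12,\frac12]$ and zero outside $(-1,1)$. Extend it to vectors by multiplying over coordinates. For $w>0$ and $\alpha>1$, put $w_m=w(2^{-d}\lambda)^m$ and

$$W(a,z)=\sum_{m,j\ge1}w_m2^{-\alpha j}\sum_{v\in\mathbb Z^{(m+1)d}}\xi_{mjv}\,\psi\big(2^j(a,z_1,\dots,z_m)-v\big), \tag{4}$$

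where the $\xi_{mjv}$ are independent and uniform on $[-1,1]$. The perturbation is uniformly $O(w)$, has fading memory, and has bounded partial derivatives of every order below $\alpha$. It can therefore be arbitrarily small, with any prescribed finite smoothness.

**Theorem 1 (Identification under fading memory).** *Fix any $\ell_0$ with fading memory, any $w>0$ and any $\alpha>1$. With probability one over $\xi$, every process satisfying Assumption 2 with $\ell=\ell_0+W$ is $D$-rigid for all $D$. Consequently, for every model driven by such a process, another model is equivalent to it if and only if their twin laws agree.*

The exceptional set does not depend on the system, the fault or the rival. The theorem uses no triangular structure, so it also covers instantaneous feedback and unknown invertible sensor mixing.

The processes in the theorem exist, for example, whenever the base kernel has bounded second moments and extends continuously to all sequences in the product topology. The Krylov–Bogolyubov theorem then applies to the perturbed kernel. This covers the first and third examples above.

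Finite memory suffices when the dimension of the rival is bounded. Let $q=(2md+1)(d+1)+1$. Let $P_\beta$ be the polynomial of degree at most $6q-1$, with coefficient vector $\beta$, evaluated at the coordinatewise $\tanh$ of $(a,z_1,\dots,z_m)$.

**Theorem 2 (Identification under Markov disturbances).** *Fix $m\ge1$ and any $C^3$ log transition density $\ell_0(a,z_1,\dots,z_m)$. For Lebesgue-almost every $\beta$, every process satisfying Assumption 2 with $\ell=\ell_0+P_\beta$ is $(m-1)d$-rigid. Hence the twin law is identified among rivals with $n+\tilde n\le(m-1)d$.*

For memoryless models the required Markov order is sharp: order one generically suffices, and order zero fails by Remark 1.

### 4.3 IDENTIFICATION OF THE CAUSAL ORDER

The two trajectories are related by the *response map*

$$X^1_t=\theta_t(X^0_t),\qquad \theta_t=F^1(S^1_t,\cdot)\circ F^0(S^0_t,\cdot)^{-1}.$$

For $k\ne j$, write $k\leadsto j$ if $\partial_k\theta_{t,j}(X^0_t)\neq0$ with positive probability for some $t$.

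In a structural model, define the signed *local signal-to-noise ratio* of an edge by

$$\mathrm{snr}^e_{k\to j}=\frac{\partial f^e_j}{\partial x_k}\cdot\frac{\partial f^e_k/\partial\eta_k}{\partial f^e_j/\partial\eta_j},$$

evaluated along the trajectory of regime $e$. For $x_u=\sigma_u\eta_u$ and $x_v=ax_u+\sigma_v\eta_v$, this is $a\sigma_u/\sigma_v$, whose magnitude governs the analysis of KRD. An edge $k\to j$ belongs to the *transitive reduction* if it is the only directed path from $k$ to $j$.

Fix a bound $\bar n$ with $n\le\bar n\le\infty$. An ordering of the variables is *admissible* if it is a topological ordering of some equivalent structural model of dimension at most $\bar n$.

**Theorem 3 (Exact identification of the order).** *Let the true model be structural and satisfy Assumption 2. Suppose that its twin law is identified among structural models of dimension at most $\bar n$.*

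1. *If $k\leadsto j$, then $k$ is an ancestor of $j$ in every equivalent structural model of dimension at most $\bar n$.*
2. *An ordering is admissible if and only if it places $k$ before $j$ whenever $k\leadsto j$.*
3. *An edge $k\to j$ of the transitive reduction satisfies $k\leadsto j$ if and only if $\mathrm{snr}^1_{k\to j}\neq\mathrm{snr}^0_{k\to j}$ with positive probability at some time. The admissible orderings are exactly the topological orderings of $\mathcal G$ if and only if this holds for all such edges.*

The hypothesis holds with $\bar n=\infty$ under Theorem 1, and whenever $n+\bar n\le(m-1)d$ under Theorem 2.

**Corollary 1 (Two variables).** *Under the hypotheses of Theorem 3, let the true model be memoryless with graph $u\to v$. The reverse ordering is inadmissible if and only if the copula of $(X_{t,u},X_{t,v})$ differs between IC and OOC.*

**Corollary 2 (One mean shift).** *Under the hypotheses of Theorem 3, let*

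$$X^e_{t,j}=\sum_{k\in\mathrm{pa}(j)}f_{jk}(X^e_{t,k})+\eta_{t,j}+e\,\delta\,\mathbf 1\{j=i\},\qquad\delta\ne0,$$

*where no $f'_{jk}$ has a nonzero period. Then every ancestral relation among $i$ and its descendants holds in every equivalent structural model of dimension at most $\bar n$.*

Thus one shift, of any nonzero size and at an unknown target, orders everything downstream of it. Corollary 1 also shows what confounding costs. An additive shift of the effect leaves the copula unchanged, as does any mean shift in a linear model. Neither can exclude the reverse ordering in our model class.

### 4.4 FINITE-SAMPLE IDENTIFICATION

Consider a memoryless structural model satisfying Assumption 2, with disturbances that are Markov of order $m$. Its response map is a fixed map $\theta$. For each ordering $\sigma$, let $\Theta_\sigma$ be a nonempty class of $C^2$ diffeomorphisms that are triangular in that ordering, with positive diagonal derivatives. Suppose that one class contains $\theta$, and that each is compact for the distance

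$$\sup_x\frac{|\vartheta(x)-\vartheta'(x)|}{1+|x|^2}.$$

Let $\mathcal N_\varepsilon$ be the size of an $\varepsilon$-net of their union.

Let $D_k$ be the maximum mean discrepancy for the Gaussian kernel of unit bandwidth, which is characteristic (Gretton et al., 2012). We measure kernel displacement on time windows:

$$\tau(\sigma)=\min_{\vartheta\in\Theta_\sigma}D_k\Big(\mathrm{Law}\big(\vartheta(X^0_0),\dots,\vartheta(X^0_m)\big),\ \mathrm{Law}\big(X^1_0,\dots,X^1_m\big)\Big).$$

Let $\hat\sigma$ minimize the plug-in estimate of $\tau$, computed from $N_e$ independent windows in regime $e$.

**Theorem 4 (Finite-sample identification).** *In this setting, suppose that $\mu=(m+1)\,\mathbb E(1+|X^0_t|^2)<\infty$. Then $\tau(\sigma)>0$ for every inadmissible $\sigma$. For $\varepsilon>0$ and $\gamma\in(0,1)$, the ordering $\hat\sigma$ is admissible with probability at least $1-\gamma$ whenever all these values exceed $2E$, where*

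$$E=\frac{4\varepsilon\mu}{\gamma}+\Big(1+\sqrt{2\log(3\mathcal N_\varepsilon/\gamma)}\Big)\big(N_0^{-1/2}+N_1^{-1/2}\big).$$

### 4.5 EXPLICIT CONDITIONS FOR GAUSSIAN DISTURBANCES

Gaussian laws have the symmetry $a\mapsto-a$, so they are exceptions to rigidity. Monotonicity removes that symmetry. Let $L$ be the Cholesky factor of $\mathrm{Cov}(\eta_t)$, and put $A=L^{-1}\mathrm{Cov}(\eta_{t+1},\eta_t)L^{-\top}$.

**Proposition 1 (Gaussian disturbances).** *Let the true model be memoryless and structural, with a centered Gaussian disturbance satisfying Assumption 2.*

1. *Suppose that $A$ is invertible and commutes with no rotation other than $\pm I$. Then the twin law is identified among memoryless structural models, so Theorem 3 applies with $\bar n=0$. For $d=2$, the condition on rotations says that $(A+A^\top)/2$ has distinct eigenvalues.*
2. *Let the model be linear with graph $u\to v$, and let $\cos\phi_e$ be the correlation of the pair in regime $e$, with $\phi_e\in(0,\pi)$. For a candidate direction, form the standardized regressor and least-squares residual within each regime. Let $A^e$ be their lag-one autocovariance matrix. If $\mu_1,\mu_2$ are the eigenvalues of $(A+A^\top)/2$, then*

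$$\|A^1-A^0\|_F=\begin{cases}0,&u\to v,\\ \sqrt2\,|\mu_1-\mu_2|\,|\sin(\phi_1-\phi_0)|,&v\to u.\end{cases}$$

The separation has two factors. One measures how unequally persistent the disturbances are, and the other measures how much the fault changes the correlation.

## 5 CONCLUSION

For invertible systems driven by generic disturbances with fading memory, two unpaired regimes carry exactly the information in the law of counterfactual pairs. For monotone acyclic models, this gives a necessary and sufficient condition for identifying the causal order, without additivity, independent noises or sparse changes.

The results require a shared disturbance law and do not cover additional measurement noise. The genericity theorems do not certify any particular law, and we give an explicit separation only in the linear Gaussian case. The graphical conclusions concern ancestors rather than direct parents. We report no experiments. Quantitative separation bounds for nonlinear systems are the natural next step.

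## A PROOFS OF THE MAIN RESULTS

### A.1 PROOFS FOR SECTION 4.1

**Proof of Lemma 1.** By Assumption 1, $\eta_t$ is a measurable function of $(X^e_u)_{u\le t}$, and $S^e_t$ is a measurable function of $(X^e_u)_{u<t}$. Apply these functions to the rival trajectory $\tilde X^e$, and call the results $\eta^e_t$ and $\hat S^e_t$. Equivalence implies that $(\eta^e,\hat S^e,\tilde X^e)$ has the law of $(\eta,S^e,X^e)$. Therefore

$$F^e(\hat S^e_t,\eta^e_t)=\tilde X^e_t=\tilde F^e(\tilde S^e_t,\tilde\eta_t).$$

It also follows that $\eta^e$ generates the same filtration as $\tilde X^e$. By Assumption 1 for the rival, this is the filtration $(\tilde{\mathcal F}_t)$ of $\tilde\eta$, for both values of $e$.

For $s=(s^0,s^1,\tilde s^0,\tilde s^1)$, define

$$r_s=F^1(s^1,\cdot)^{-1}\circ\tilde F^1(\tilde s^1,\cdot)\circ\tilde F^0(\tilde s^0,\cdot)^{-1}\circ F^0(s^0,\cdot).$$

This family is jointly $C^2$ by the implicit function theorem. The first identity in equation 3 holds with $\mathbf S_t=(\hat S^0_t,\hat S^1_t,\tilde S^0_t,\tilde S^1_t)$, which is $\tilde{\mathcal F}_{t-1}$-measurable. The conditional law of $\eta^e_t$ given $\tilde{\mathcal F}_{t-1}$ is $K(Z^e_t)$. Taking conditional laws gives the second identity.

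Finally, $X^e=\Xi^e(\eta)$ for measurable maps $\Xi^e$, and hence $\tilde X^e=\Xi^e(\eta^e)$. If $\eta^0=\eta^1$, both twin laws are the image of the law of $\eta$ under $(\Xi^0,\Xi^1)$. □

### A.2 PROOFS FOR SECTION 4.2

We use the maximum norm in this subsection. Both proofs rely on three observations.

- By change of variables and continuity, $(r_s)_\#K(z)=K(z')$ implies that, for some constant $c$,
$$\ell(a,z)=\ell(r_s(a),z')+\log|\det Dr_s(a)|+c\qquad\text{for all }a. \tag{5}$$
- If $r_s\ne\mathrm{id}$, some nondegenerate closed cube $B$ with rational vertices has positive distance from $r_s(B)$.
- Under Assumption 2, $(\eta_{t-1},\dots,\eta_{t-m})$ has a Lebesgue density for every $m$.

**Proof of Theorem 1.** A failure of rigidity will produce $d+2$ different histories that are served by almost the same map $r_s$. At each point $a$, equation 5 then imposes $d+2$ constraints on only $d+1$ unknowns, namely $r_s(a)$ and its log-Jacobian. We show that the random perturbation violates these constraints.

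For fixed $m$ and $j$, at most $2^{(m+1)d}$ bumps in equation 4 are nonzero at any point. Summing the series shows that the partial derivatives of $W$ are $O(1)$ in $a$ and $O(\lambda^i)$ in $z_i$, uniformly in $\xi$. Thus $\ell=\ell_0+W$ has a nonrandom Lipschitz constant $L_C$ on $\{|a|\le C\}\times\mathcal H_C$.

*Step 1: approximate matches.* Fix positive integers $C,m$ and a rational cube $B\subset\{|a|\le C\}$. For $j\ge1$, put

$$\delta=2^{-j},\qquad\kappa=(d+2)\alpha+1,\qquad\epsilon=\delta^\kappa,\qquad G=B\cap2\delta\mathbb Z^d.$$

A *match at level $j$* consists of the following data:

- histories $z^i,y^i\in\mathcal H_C$ and numbers $|c_i|\le C$, for $i=1,\dots,d+2$, such that the vectors $z^i_{1:m}=(z^i_1,\dots,z^i_m)$ are pairwise at least $3\delta$ apart;
- for each $a\in G$, a number $|J_a|\le C$ and a point $b_a$ with $|b_a|\le C$ and $\mathrm{dist}(b_a,B)\ge1/C$.

These data must satisfy

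$$|\ell(a,z^i)-\ell(b_a,y^i)-J_a-c_i|\le(L_C+1)\epsilon\qquad\text{for all }a\in G\text{ and all }i. \tag{6}$$

*Step 2: almost surely there are no matches at large levels.* Constants in this step do not depend on $j$ or $\xi$.

The space $(\mathcal H_C,\varrho)$ has an $\epsilon$-net of size $\exp O(j^2)$. To construct one, discard the entries beyond index $O(j)$ and round the others to a grid with mesh proportional to $\epsilon$. Round all the data of a match to fixed $\epsilon$-nets inside their respective ranges. The number of possible rounded configurations is at most

$$\exp(O(j^2))\,\big(C_1\epsilon^{-(d+1)}\big)^{|G|}.$$

After rounding, equation 6 holds with right side $C_2\epsilon$. Each $z^i_{1:m}$ moves by at most $\lambda^{-m}\epsilon=o(\delta)$. For large $j$, the points $(a,z^i_{1:m})$ are therefore pairwise at least $2\delta$ apart.

Fix a rounded configuration with this separation. For each pair $(a,i)$, choose $v(a,i)\in\mathbb Z^{(m+1)d}$ nearest to $2^j(a,z^i_{1:m})$. The bump indexed by $(m,j,v(a,i))$ equals one at $(a,z^i)$. By the separation, it vanishes at every other $(a',z^{i'})$. For large $j$ it also vanishes at every $(b_{a'},y^{i'})$, because $b_{a'}$ is at least $1/C$ from $B$.

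Condition on all coefficients other than these $(d+2)|G|$ selected ones. Each inequality now involves exactly one selected coefficient, with multiplier $w_m\delta^\alpha$, and different inequalities involve different coefficients. The inequalities are conditionally independent, and each has probability at most $C_2\epsilon/(w_m\delta^\alpha)$. By a union bound, the existence of a match implies an event of probability at most

$$\exp(O(j^2))\Big[C_3\,\epsilon^{-(d+1)}(\epsilon\delta^{-\alpha})^{d+2}\Big]^{|G|}=\exp(O(j^2))\,(C_3\delta)^{|G|}.$$

Since $|G|$ is of order $2^{jd}$, this bound is summable in $j$. There are countably many triples $(C,m,B)$. By the Borel–Cantelli lemma, almost surely each triple has matches at only finitely many levels. Fix such a realization of $\xi$.

*Step 3: a failure of rigidity gives matches at all large levels.* Suppose that Definition 1 fails for some process and some $D$-parameter family. Then the histories $z$ for which equation 5 has a solution $(s,z',c)$ with $r_s\neq\mathrm{id}$ have positive outer probability.

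By countable subadditivity, there are $C$, a rational cube $B\subset\{|a|\le C\}$, and a set $\mathcal E$ of positive outer probability with the following property. Every $z\in\mathcal E$ has a solution satisfying

$$z,z'\in\mathcal H_C,\qquad |s|,|c|\le C,\qquad\mathrm{dist}(r_s(B),B)\ge1/C,$$

for which $r_s$ and $\log|\det Dr_s|$ are bounded in norm by $C$ on $B$.

Choose $m\ge1$ with $md>\kappa D$. The projection of $\mathcal E$ onto its first $m$ entries has positive outer Lebesgue measure. A maximal $3\delta$-separated subset of this projection has at least $c_0\delta^{-md}$ points, for some $c_0>0$, because the cubes of side $6\delta$ around these points cover the projection. Attach to each point a history in $\mathcal E$ and one of its solutions.

The maps $r_s(a)$ and $\log|\det Dr_s(a)|$ are Lipschitz on $\{|s|\le C\}\times B$. We can therefore divide $\{|s|\le C\}$ into $O(\epsilon^{-D})=O(\delta^{-\kappa D})$ cells, on each of which both maps vary by at most $\epsilon$ for every $a\in B$. Since $md>\kappa D$, for all large $j$ some cell contains the parameters $s^1,\dots,s^{d+2}$ of $d+2$ chosen histories.

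Call these histories $z^i$, with solutions $(s^i,y^i,c_i)$. Put $b_a=r_{s^1}(a)$ and $J_a=\log|\det Dr_{s^1}(a)|$. Replacing $s^i$ by $s^1$ in equation 5 gives equation 6. There is thus a match at every large level, which contradicts Step 2.

The disturbance is therefore $D$-rigid for every $D$. By Lemma 1, every equivalent model has the true twin law. Conversely, equal twin laws have equal marginals. □

**Proof of Theorem 2.** Put $M=md$, and identify a history with its first $m$ entries $z\in\mathbb R^M$. We use two elementary facts.

*Interpolation.* By choosing $\beta$, we can prescribe all derivatives of $P_\beta$ of order at most two at any $2q$ or fewer distinct points. Since $\tanh$ is a diffeomorphism onto its image, it suffices to check this for ordinary polynomials. Select one point. For each other point, take the cube of an affine function that vanishes there and is nonzero at the selected point. Multiplying these cubes by a suitable quadratic gives any desired derivatives at the selected point and zero derivatives at the others. The degree is at most $3(2q-1)+2=6q-1$. Now sum over the selected points.

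*Counting.* Let $\Psi(\beta,\omega)$ be $C^1$ on an open set, with $\partial_\beta\Psi$ onto, and suppose that $\Psi$ has more components than $\omega$. Its zero set is a $C^1$ manifold of dimension less than $\dim\beta$, whose projection onto $\beta$ is null. Hence, for almost every $\beta$, no $\omega$ solves $\Psi=0$.

*Step 1: two generic properties.* We claim that the following hold for almost every $\beta$.

(a) For every $z$ and every $u\neq0$, the function $a\mapsto u^\top\nabla_z\ell(a,z)$ is nonconstant.

(b) Suppose that a $C^2$ diffeomorphism $r\ne\mathrm{id}$ satisfies equation 5 for some $z,z',c$. Then there are no $U,U'\in\mathbb R^{M\times d}$ and $c'\in\mathbb R^d$, with $\mathrm{rank}\,U=d$, such that

$$U^\top\nabla_z\ell(a,z)=U'^\top\nabla_z\ell(r(a),z')+c'\qquad\text{for all }a. \tag{7}$$

For (a), equate the function to an unknown constant at $q$ fixed distinct points. This gives $q$ equations in $2M+1<q$ unknowns. Interpolation makes the derivative in $\beta$ onto, so counting applies.

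Suppose that (b) fails. Choose distinct rational points $a_1,\dots,a_q$ in a cube that is disjoint from its image under $r$. Put $b_\nu=r(a_\nu)$ and $R_\nu=Dr(a_\nu)$. Equation 5, equation 7 and the derivative of equation 7 give, for each $\nu$,

$$\begin{aligned}
\ell(a_\nu,z)&=\ell(b_\nu,z')+\log|\det R_\nu|+c,\\
U^\top\nabla_z\ell(a_\nu,z)&=U'^\top\nabla_z\ell(b_\nu,z')+c',\\
U^\top D_a\nabla_z\ell(a_\nu,z)&=U'^\top D_a\nabla_z\ell(b_\nu,z')\,R_\nu.
\end{aligned}$$

Fix the rational points, and regard $\omega=(z,z',U,U',c,c',(b_\nu,R_\nu)_\nu)$ as unknown. It ranges over the open set on which $U$ has rank $d$, every $R_\nu$ is invertible, and no $b_\nu$ lies in $\{a_1,\dots,a_q\}$. There are $q(1+d+d^2)$ equations and

$$(2M+1)(d+1)+q(d+d^2)=q(1+d+d^2)-1$$

unknowns. The equations are $C^1$ because $\ell$ is $C^3$. By interpolation and the rank condition, varying $\beta$ changes the left sides arbitrarily while leaving the right sides fixed. Counting applies. A countable union over the rational points proves (b).

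*Step 2: rigidity.* Fix $\beta$ satisfying (a) and (b), and a $D$-parameter family with $D\le M-d$. For $p=(s,z,z',c)$, let $H_a(p)$ be the left side of equation 5 minus its right side. Each $H_a$ is $C^1$. Define

$$\mathcal Z=\{p:r_s\ne\mathrm{id},\ H_a(p)=0\text{ for all }a\},\qquad \mathcal T_p=\bigcap_a\ker dH_a(p).$$

Let $p\in\mathcal Z$. A vector in $\mathcal T_p$ with $\dot s=0$ satisfies

$$\dot z^\top\nabla_z\ell(a,z)=\dot z'^\top\nabla_z\ell(r_s(a),z')+\dot c\qquad\text{for all }a.$$

If $\dot z=0$, then (a) and the surjectivity of $r_s$ force $\dot z'=0$ and $\dot c=0$. Such vectors are therefore determined by $\dot z$. By (b), their components $\dot z$ span at most $d-1$ dimensions. Hence

$$\dim\mathcal T_p\le D+d-1<M.$$

Choose finitely many $H_a$ whose differentials at $p$ form a basis of the annihilator of $\mathcal T_p$. Near $p$, their common zero set is a $C^1$ manifold of dimension less than $M$, and it contains the nearby points of $\mathcal Z$. Countably many such manifolds cover $\mathcal Z$. Its projection onto $z\in\mathbb R^M$ is therefore Lebesgue-null, and so has probability zero. This proves rigidity, and Lemma 1 gives the last assertion. □

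### A.3 PROOFS FOR SECTION 4.3

**Proof of Theorem 3.** *Part 1.* Given the past, $X^0_t$ has a positive density. The conditional support of $(X^0_t,X^1_t)$ is therefore the graph of the continuous map $\theta_t$. Thus the twin law determines $\theta_t$ as a function of the past, and it determines the relation $\leadsto$.

In any structural model, let $g^0_j$ invert $f^0_j$ in its last argument. For $s=(s^0,s^1)$, the response map satisfies

$$\theta_j(s,x)=f^1_j\big(s^1,\ \theta_{\mathrm{pa}(j)}(s,x),\ g^0_j(s^0,x_{\mathrm{pa}(j)},x_j)\big). \tag{8}$$

By induction, $\theta_j$ depends on $x$ only through $x_j$ and the ancestors of $j$. This proves Part 1. Equation 8 also shows that $\theta_j$ maps $x_j$ onto $\mathbb R$ with positive derivative.

*Part 2.* Necessity follows from Part 1. Conversely, let $\sigma$ respect $\leadsto$. If $k$ comes after $j$ in $\sigma$, then continuity and the positive conditional density imply that $\partial_k\theta_{t,j}$ vanishes identically, almost surely.

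Define $\bar\theta_j(s,x)$ by evaluating $\theta_j(s,\cdot)$ after setting to zero all coordinates that follow $j$ in $\sigma$. The map $\bar\theta$ is $C^2$. For every $s$, it is a diffeomorphism that is triangular in the ordering $\sigma$, with positive diagonal derivatives. At $s=(S^0_t,S^1_t)$ it equals $\theta_t$ almost surely.

Take $\tilde\eta=X^0$ and $\tilde F^0=\mathrm{id}$, with no state in regime 0. Take $\tilde S^1_t=(S^0_t,S^1_t)$ and $\tilde F^1=\bar\theta$. This model has dimension $n$, satisfies Assumption 1, and reproduces $(X^0,X^1)$. Expressing earlier disturbance coordinates through earlier measurement coordinates puts it in the form of equation 2. Hence $\sigma$ is admissible.

*Part 3.* Let $B^e_{jk}=\partial f^e_j/\partial x_k$, and let $\Lambda^e$ be diagonal with entries $\partial f^e_j/\partial\eta_j$. Differentiating equation 2 gives $D_\eta F^e=(I-B^e)^{-1}\Lambda^e$. Therefore

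$$D\theta_t(X^0_t)=(I-B^1)^{-1}\Lambda^1(\Lambda^0)^{-1}(I-B^0).$$

If $k\to j$ is the only directed path from $k$ to $j$, the $(j,k)$ entry is

$$B^1_{jk}\frac{\Lambda^1_k}{\Lambda^0_k}-\frac{\Lambda^1_j}{\Lambda^0_j}B^0_{jk}=\frac{\Lambda^1_j}{\Lambda^0_k}\big(\mathrm{snr}^1_{k\to j}-\mathrm{snr}^0_{k\to j}\big).$$

This proves the first assertion.

The relation $\leadsto$ is contained in the ancestor relation. Its transitive closure equals that relation exactly when $\leadsto$ contains every edge of the transitive reduction. Two finite partial orders have the same linear extensions only if they are equal. Part 2 completes the proof. □

**Proof of Corollary 1.** By Theorem 3, the reverse ordering is admissible exactly when $\theta_v$ does not depend on $x_u$. In that case $\theta$ is increasing and acts coordinatewise, so it preserves the copula.

Conversely, suppose that the copulas agree. The coordinatewise quantile map then carries the IC distribution to the OOC distribution. An increasing triangular map between two absolutely continuous laws is unique almost everywhere (Bogachev et al., 2005). Both densities are positive and both maps are continuous, so $\theta$ equals this coordinatewise map. □

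**Proof of Corollary 2.** Put $\Delta_j(x)=\theta_j(x)-x_j$. Then

$$\Delta_j=\sum_{k\in\mathrm{pa}(j)}\big[f_{jk}(x_k+\Delta_k)-f_{jk}(x_k)\big]+\delta\,\mathbf 1\{j=i\}.$$

Thus $\Delta_j$ depends only on strict ancestors of $j$, and $\Delta_i=\delta$. Whenever $\Delta_k\not\equiv0$ and $k\to j$, the absence of periods gives

$$f'_{jk}(x_k+\Delta_k)-f'_{jk}(x_k)\not\equiv0. \tag{9}$$

We show by induction along a topological ordering that $\Delta_j\not\equiv0$ for every descendant $j$ of $i$. Let $k$ be the last parent of $j$ with $\Delta_k\not\equiv0$. The terms from later parents vanish, and those from earlier parents do not involve $x_k$. Hence $\partial_k\Delta_j$ is the function in equation 9, and $\Delta_j\not\equiv0$.

That function is also the change in $\mathrm{snr}_{k\to j}$. It is nonzero on an open set, and hence with positive probability. Every ancestral relation among $i$ and its descendants is a chain of such edges in the transitive reduction. Parts 1 and 3 of Theorem 3 finish the proof. □

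### A.4 PROOFS FOR SECTION 4.4

**Proof of Theorem 4.** The Gaussian feature map has norm one and is 1-Lipschitz. Moving $\vartheta$ by $\varepsilon$ therefore moves the mean embedding of the transformed IC window by at most $\varepsilon\mu$. By compactness, the minimum defining $\tau(\sigma)$ is attained.

If that minimum is zero, then $\vartheta(X^0)$ and $X^1$ have the same law on windows of length $m+1$. Both processes are stationary and Markov of order $m$, so their full laws agree. The model with $\tilde\eta=X^0$, $\tilde F^0=\mathrm{id}$ and $\tilde F^1=\vartheta$ makes $\sigma$ admissible.

An average of $N$ independent, identically distributed feature vectors has expected distance at most $N^{-1/2}$ from its mean. Changing one vector changes that distance by at most $2/N$. By McDiarmid's inequality, the distance exceeds $(1+\sqrt{2x})/\sqrt N$ with probability at most $\exp(-x)$. Apply this with $x=\log(3\mathcal N_\varepsilon/\gamma)$ to each map in the net and to the OOC sample. The total failure probability is at most $2\gamma/3$.

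By Markov's inequality, the empirical mean of $\sum_{t=0}^m(1+|X^0_t|^2)$ is at most $3\mu/\gamma$ with probability at least $1-\gamma/3$. Passing from the net to the full classes then costs at most $\varepsilon\mu+3\varepsilon\mu/\gamma$. Thus, with probability at least $1-\gamma$, every score is estimated within $E$. On this event, an ordering whose class contains $\theta$ has estimated score at most $E$. Every inadmissible ordering has estimated score greater than $E$. □

### A.5 PROOFS FOR SECTION 4.5

**Proof of Proposition 1.** *Part 1.* Consider an equivalent memoryless structural model, with response map $\tilde\theta$. By Lemma 1, the fixed diffeomorphism $r=(F^1)^{-1}\circ\tilde\theta\circ F^0$, applied at every time, preserves the law of $\eta$. It also preserves orientation.

The log-density of $(\eta_t,\eta_{t+1})$ at $(a,b)$ equals $a^\top Cb$ plus separate functions of $a$ and $b$. The matrix $C$ is invertible because $A$ is. Take logarithms in the change-of-variables identity for this pair, and take a difference in each argument. The separate terms and the Jacobians cancel, leaving

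$$(r(a)-r(0))^\top C\,(r(b)-r(0))=a^\top Cb.$$

Choosing $d$ values of $b$ for which the vectors $r(b)-r(0)$ form a basis shows that $r$ is affine. It preserves the zero mean, so it is linear. It preserves both covariance matrices, so $L^{-1}rL$ is a rotation commuting with $A$. Hence $r=\pm\mathrm{id}$.

If $r=-\mathrm{id}$, then $D\tilde\theta=-D\theta$ at $F^0(0)$. This is impossible, since both matrices have positive diagonals by equation 8. Thus $r=\mathrm{id}$, and Lemma 1 gives equal twin laws.

In the plane, rotations commute with every skew-symmetric matrix. A rotation other than $\pm I$ commutes with a symmetric matrix exactly when that matrix is scalar. This gives the condition for $d=2$.

*Part 2.* In the true direction, the standardized pair equals $L^{-1}\eta_t$ in both regimes, by uniqueness of the Cholesky factorization. Hence $A^0=A^1=A$.

In the reverse direction, the standardized pair equals $O_eL^{-1}\eta_t$, where

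$$O_e=\begin{pmatrix}\cos\phi_e&\sin\phi_e\\ \sin\phi_e&-\cos\phi_e\end{pmatrix}.$$

Therefore $\|A^1-A^0\|_F=\|RAR^\top-A\|_F$, where $R=O_0^\top O_1$ is a rotation through $\pm(\phi_1-\phi_0)$. Conjugation by $R$ fixes the scalar and skew-symmetric parts of $A$. It rotates the traceless symmetric part, whose norm is $|\mu_1-\mu_2|/\sqrt2$, through twice that angle. The resulting distance is $\sqrt2\,|\mu_1-\mu_2|\,|\sin(\phi_1-\phi_0)|$. □
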